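# Local Constitutive Laws Approximate Every Continuous Monotone Operator on Forms of Degree $1\le k\le n-2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-preserving neural operators keep the exterior derivative exact and learn the constitutive law. We determine what such models can express when the law is local and monotone. Consider $\delta H(x,du)=f$ for $k$-forms on a bounded connected Lipschitz domain in $\mathbb R^n$, with zero tangential boundary values. For $1\le k\le n-2$, which includes three-dimensional magnetostatics, the maps $f\mapsto u$ approximate every continuous monotone operator, however nonlocal or nonlinear, and no other operator. The approximation is in $L^2$ modulo closed forms and is uniform on compact sets. Isotropic $B$–$H$ curves alone give exactly the gradients of even $C^1$ convex functionals. Adding a bias gives the gradients of all $C^1$ convex functionals, and adding a skew term gives the rest. On polytopes, one ReLU per cell suffices on every sufficiently fine shape-regular mesh. Universality fails for $k=0$ and $k=n-1$. The results are qualitative: we do not bound the coefficient contrast or the number of cells.

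## 1 Introduction

Neural operators replace repeated solves of a partial differential equation (PDE) by one learned map from sources to solutions. General architectures are universal approximators [2, 3], but their outputs need not obey any conservation law.

Differential forms offer a way to build conservation into the model. They separate a field theory into topological equations, which a mesh represents exactly, and a constitutive law, which carries the material information. Liao, Wu and Li [1] use this separation to design a higher-order graph neural network (GNN) for boundary value problems (BVPs) in electromagnetism. They place features on edges, faces and cells, impose the topological equations through loss terms, and propose to read the constitutive law off the predicted fields. Their approximation theorem concerns Poisson problems.

This leaves a basic question. Suppose that the topological equations hold exactly and that only a local, monotone constitutive law is learned. Which operators remain within reach, and do higher-order unknowns reach more than vertex unknowns? For vertex unknowns, the comparison principle is a severe restriction. One might expect locality to impose some comparable restriction in every degree.

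We show that in degrees $1\le k\le n-2$ the only restriction is global monotonicity. The contributions are the following. 1) We determine the closure of the solution operators for isotropic, biased and general local laws (Theorem 1). 2) We realize the approximation by weight-tied message passing with one ReLU per cell, on all sufficiently fine shape-regular meshes of a polytope (Theorem 2). 3) We show that the range of degrees is sharp (Theorem 3). 4) In that range, we obtain every maximal monotone operator as a resolvent limit, and hence its semigroup as a limit of eddy-current flows (Corollary 4).

## 2 Related Work

**Structure-Preserving Neural Operators**. Besides [1], learned metrics on an exact complex appear in data-driven exterior calculus [4], and neural operators on cell complexes are developed in [5]. Monotone equilibrium networks [6] define their outputs implicitly, as we do, but learn general weight matrices. Resistive networks with diodes and amplifiers are universal for finite-dimensional functions [7]. In our model the wiring is the incidence structure of a given mesh, and there are no amplifiers.

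**Closure Problems in Homogenization**. Under uniform coercivity and growth bounds, limits of scalar monotone divergence-form operators remain local [8]. Without such bounds, Camar-Eddine and Seppecher determined the closures of three-dimensional linear diffusion energies [9] and linear elastic energies [10]. These are the closest earlier results. Milton and Seppecher [11] began the corresponding program for Maxwell's equations, with a formal construction of linear circuits at fixed frequency. Augenstein [12] encodes sparse linear algebra in Maxwell problems. The works [9–12] concern linear media. We know of no published closure theorem for nonlinear or non-variational Maxwell media.

**Sources of the Method**. Passing through finite circuits follows the strategy of [9–11]. Two cases of our matrix splitting are finite versions of Rockafellar's potentials [13] and Krauss's skew-symmetric saddle functions [14]. The loss of Hall gyrators at their contacts, and its reduction by changing the contacts, is known in device physics [15, 16]. Representing divergence-free fields by curves is a theme of Smirnov [17]. We also use ambient connected sums, truncation of a lattice to a large box, and Minty's monotonicity argument.

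## 3 Preliminary

**Fluxes and Potentials**. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz domain of any topology. Fix $0\le k\le n-1$ and put
$$m=k+1,\qquad p=n-m.$$
Let $H_0\Lambda^k$ consist of the $L^2$ forms with $du\in L^2$ and zero tangential trace. Define
$$Z=dH_0\Lambda^k\subset L^2\Lambda^m,\qquad X=\{u\in H_0\Lambda^k:du=0\}^{\perp}\subset L^2\Lambda^k .$$
Every flux $b\in Z$ has a unique potential $Tb\in X\cap H_0\Lambda^k$. The space $Z$ is closed, and $T:Z\to X$ is compact with dense range [18]. For $u\in H_0\Lambda^k$, the form $T\,du$ is the orthogonal projection of $u$ onto $X$.

We use two standard facts [19], which extend to $L^2$ forms by mollification.

- **(F1)** If $m<n$, a closed $m$-form compactly supported in a subset of $\Omega$ diffeomorphic to an open ball belongs to $Z$.
- **(F2)** Integration along fibers commutes with $d$. Hence a closed $m$-form confined to a co-oriented tube with $m$-dimensional cross-sections has locally constant flux through those cross-sections.

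**Monotone Operators**. A map $\mathcal G:X\to X$ is *monotone* if $\langle\mathcal Gf-\mathcal Gf',f-f'\rangle\ge0$ for all $f,f'$. A continuous map is the gradient of a convex functional exactly when it is cyclically monotone [13], a condition given by inequalities on finite sets of points. We refer to [20] for maximal monotone operators and their semigroups.

**Whitney Elements**. On a simplicial mesh, let $w_\sigma$ be the Whitney form of an interior $k$-simplex $\sigma$. Each $dw_\sigma$ is constant on every $n$-cell. Their span $Z_h$ lies in $Z$. On shape-regular meshes of size $h\to0$, we have $\operatorname{dist}(b,Z_h)\to0$ for every $b\in Z$ [22]. Appendix A collects the notation.

## 4 Methodology

**Problem Setup and Motivation**. A *local law* is a map $H:\Omega\times\Lambda^m\to\Lambda^m$, measurable in $x$, such that $H(\cdot,0)\in L^2$ and, for some $0<c\le C$,
$$\langle H(x,b)-H(x,b'),b-b'\rangle\ge c|b-b'|^2,\qquad |H(x,b)-H(x,b')|\le C|b-b'|.$$
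The constants may depend on the law. For each $f\in X$ there is a unique $b\in Z$ with
$$\int_\Omega\langle H(x,b),b'\rangle=\langle f,Tb'\rangle\qquad\text{for all }b'\in Z. \tag{1}$$
We write $S_Hf=Tb$. The map $S_H$ is Lipschitz. For $n=3$ and $k=1$, Eq. 1 is nonlinear magnetostatics in the Coulomb gauge:
$$\mathbf B=\nabla\times\mathbf A,\qquad \nabla\times H(x,\mathbf B)=\mathbf J,\qquad \mathbf n\times\mathbf A=0\ \text{ on }\partial\Omega .$$
Gauss's law and Ampère's law hold exactly, whatever law is chosen.

An operator $\mathcal G:X\to X$ is *approximable* by a family of laws if, for every compact $K\subset X$ and every $\varepsilon>0$, some law in the family satisfies
$$\sup_{f\in K}\|S_Hf-\mathcal Gf\|<\varepsilon .$$

**Method Overview**. We first reduce the target to finitely many samples. We reproduce these by a scalar circuit on a surface with many holes and handles, and thicken the surface into a small block of material (Appendix B). We then connect the block to long thin flux tubes, wound so that they measure the source and generate prescribed potentials (Appendix C). Monotonicity extends the approximation from the samples to the compact set (Appendix D). The tubes have dimension $p\ge1$ and codimension $m\ge2$, which is where the condition on $k$ enters.

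### 4.1 Cellwise Constitutive Interactions

The construction needs only laws with a single ReLU:
$$H(x,b)=\alpha\,b+\gamma\,(|b|-\tau)_+\frac b{|b|}+\mathbf c+\mathbf Kb. \tag{2}$$
All coefficients are bounded measurable functions of $x$. We require that $\alpha$ and $\alpha+\gamma$ have positive lower bounds, that $\tau\ge0$, and that $\mathbf K$ is skew-symmetric. The first two terms form an isotropic $B$–$H$ curve with one knee, and they vanish at $b=0$. The bias $\mathbf c$ models permanent magnetization, and $\mathbf K$ is a Hall-type term.

Table 1: Three types of laws and the corresponding classes of operators.

| Case | Type of law in Eq. 2 | Class of operators $\mathcal G:X\to X$ |
|---|---|---|
| (i) | Isotropic: $\mathbf c=0$, $\mathbf K=0$ | Gradients of even $C^1$ convex functionals |
| (ii) | Biased: $\mathbf K=0$ | Gradients of $C^1$ convex functionals |
| (iii) | Full | Continuous monotone operators |

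On a mesh, give each $n$-cell $\pi$ a law $H_\pi$ of this form with constant coefficients. Starting from the zero cochain, repeat the layer
$$b_\pi=\sum_{\sigma\subset\pi}u_\sigma\,dw_\sigma,\qquad
u_\sigma\leftarrow u_\sigma-s\Big(\sum_{\pi\supset\sigma}|\pi|\,\langle H_\pi(b_\pi),dw_\sigma\rangle-\langle f,w_\sigma\rangle\Big). \tag{3}$$
Messages pass only between incident simplices. The output is the Whitney form $\sum u_\sigma w_\sigma$ modulo closed forms, identified with its projection onto $X$.

### 4.2 Universal Approximation Property

The proofs of the following results are in Appendix D.

**Theorem 1** (Universal Approximation Property). *Let $1\le k\le n-2$. In each row of Table 1, an operator is approximable by laws of the given type if and only if it belongs to the given class. Every operator approximable by arbitrary local laws belongs to class (iii).*

Thus no local law, however elaborate, enlarges the closure obtained from Eq. 2.

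**Theorem 2** (One ReLU per Cell). *Let $1\le k\le n-2$ and let $\Omega$ be a polytope. Fix an operator $\mathcal G$ in a row of Table 1, a compact $K\subset X$, an $\varepsilon>0$, and a shape-regularity bound. On every sufficiently fine simplicial mesh obeying this bound, there are cell laws of the corresponding type, a step $s$, and a depth such that Eq. 3 approximates $\mathcal G$ within $\varepsilon$ on $K$.*

### 4.3 Failure in the Extreme Degrees

**Theorem 3** (Separation). *Let $k=0$ or $k=n-1$. There are a rank-one orthogonal projection $\mathcal G$ on $X$ and a unit vector $f$ such that every local law satisfies*
$$\max\{\|S_H0-\mathcal G0\|,\ \|S_Hf-\mathcal Gf\|\}\ge\tfrac14 .$$

An orthogonal projection belongs to all three classes. In dimension three, edge potentials are therefore universal in the sense of Theorem 1, while vertex and face potentials are not.

## 5 Applications

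**Time-Dependent Problems**. Put $A_H=S_H^{-1}$, so that $A_Hu=\delta H(x,du)$. For $n=3$ and $k=1$, the flow $\partial_tu+A_Hu=0$ is the eddy-current equation with unit conductivity.

**Corollary 4** (Maximal Monotone Limits). *Let $1\le k\le n-2$, and let $A$ be a maximal monotone operator on $X$, possibly unbounded or multivalued. There are full laws $H_j$ such that*
$$(I+A_{H_j})^{-1}g\to(I+A)^{-1}g\qquad\text{for every }g\in X .$$
*For initial values in $\overline{D(A)}$, the flows of $A_{H_j}$ converge to the flow of $A$, uniformly on bounded time intervals. If $A=\partial F$ with $F$ proper, convex and lower semicontinuous, biased laws suffice. If $F$ is also even, isotropic laws suffice.*

By Attouch's theorem [21], graph convergence of subdifferentials is equivalent to Mosco convergence for such even functionals normalized by $F(0)=0$. Hence every such $F$ is a Mosco limit of isotropic convex energies $\int_\Omega W(x,|du|)$.

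**Non-Monotone Operators**. If input and output are read in different subspaces, even monotonicity ceases to be a restriction.

**Corollary 5** (Arbitrary Continuous Operators). *Let $1\le k\le n-2$, and let $X_1,X_2\subset X$ be orthogonal closed subspaces. Let $K\subset X_1$ be compact and $\mathcal F:K\to X_2$ continuous. For every $\varepsilon>0$, some biased law satisfies $\sup_K\|\Pi_{X_2}S_Hf-\mathcal Ff\|<\varepsilon$, where $\Pi$ denotes orthogonal projection.*

## 6 Conclusion

For $1\le k\le n-2$, exact conservation and a local monotone law constrain the limiting source-to-potential map only through continuity and monotonicity. This gives higher-order models an expressivity that the scalar problem lacks. It also shows that fitting potentials well is no evidence of locality unless the coefficients are controlled.

The results concern homogeneous boundary values and the $L^2$ norm of the potential. They do not assert $L^2$ approximation of the flux. Bounds on contrast, mesh size and training cost remain open.

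## A Notation

Table 2: Symbols used in the proofs.

| Symbol | Meaning |
|---|---|
| $m=k+1$, $p=n-m$ | Degree of the flux, dimension of a flux tube |
| $Z$, $X$, $T$ | Fluxes, potentials, and the inverse of $d$ |
| $(f_a,u_a)$, $1\le a\le J$ | Samples of the target; the index $a$ is called a *state* |
| $\Sigma$, $j_a$, $\zeta_a$ | Surface circuit, with its flux and field in state $a$ |
| $e$, $v_e$, $t_e$ | A port, its label in $X$, and the flux through it |
| $W$, $W_0$ | The block, and the block with its sockets removed |
| $\ell$, $\theta=\ell^m$ | Spacing of the strands, and flux of one strand |

## B From Samples to a Block of Material

In Appendices B and C we assume $1\le k\le n-2$. Fix samples $u_a=\mathcal Gf_a$, $1\le a\le J$, of an operator in one of the three classes, and put $P_{ia}=\langle u_i,f_a\rangle$.

### B.1 Splitting the Sample Matrix

**Lemma 6.** *There is a splitting $P=Q+R$ such that, for all $i,a$:*

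- *in case (i), $Q_{ii}\ge|Q_{ia}|$ and $R_{aa}\ge|R_{ia}|$;*
- *in case (ii), $Q_{ii}\ge Q_{ia}$ and $R_{aa}\ge|R_{ia}|$;*
- *in case (iii), $Q_{ii}\ge Q_{ia}$ and $R_{ia}=-R_{ai}$.*

**Proof.** In case (iii), take $R_{ia}=\frac12(P_{ia}-P_{ii}-P_{ai}+P_{aa})$. Then $Q_{ii}-Q_{ia}=\frac12\langle u_i-u_a,f_i-f_a\rangle\ge0$.

In the other cases, write $\mathcal G=\nabla\Phi$ and $\Phi_a=\Phi(f_a)$. In case (ii), add a constant so that all $\Phi_a\ge0$, and take $R_{ia}=\Phi_a$. Convexity gives $P_{ii}-\Phi_i\ge P_{ia}-\Phi_a$.

In case (i), normalize $\Phi(0)=0$, so that $\Phi\ge0$. The tangent inequality at $f_i$, evaluated at $0$ and $\pm f_a$, gives
$$P_{ii}-\Phi_i\ge(|P_{ia}|-\Phi_a)_+ .$$
Let $R_{ia}$ be the point of $[-\Phi_a,\Phi_a]$ nearest to $P_{ia}$. Then $R_{aa}=\Phi_a$, and the last inequality reads $Q_{ii}\ge|Q_{ia}|$. ∎

### B.2 A Circuit on a Surface

Fix a smooth $\rho\ge0$ with integral one, compactly supported in $(0,1)$ and symmetric about $\frac12$.

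A *circuit* is a compact oriented surface $\Sigma$ made of finitely many planar polygons, called *pieces*. They are joined along unit boundary segments by rectangular bands, called *wires*. A *port* is a rectangle $[0,2]\times[0,1]$ in a piece, with its long sides on $\partial\Sigma$. Port $e$ has a label $v_e\in\{u_1,\dots,u_J\}$. Let $\mu_e$ be the closed form equal to $\rho(x)dx$ on its first unit square and zero elsewhere.

For each state $a$, the circuit carries a smooth closed 1-form $j_a$ vanishing near $\partial\Sigma$, and a smooth function $\varphi_a$. Put
$$\zeta_a=d\varphi_a+\sum_e\langle v_e,f_a\rangle\mu_e . \tag{4}$$

**Lemma 7.** *For every $\eta>0$ there is a circuit with $\zeta_a=0$ and $j_a=t_{ea}\rho(y)dy$ on port $e$, where*
$$\sum_et_{ea}v_e=u_a. \tag{5}$$
*It is divided into finitely many regions of the following kinds, where $t>0$ is a constant.*

- *Free regions, including all wires and ports: $\zeta_a=0$ for all $a$.*
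- *Threshold squares: for some $i$, $j_a=\delta_{ia}t\rho(y)dy$ and $\zeta_a=Q_{ia}\rho(x)dx$.*
- *Saturation squares, only in cases (i) and (ii): for some $c$ and signs $s_a$ with $s_c=1$, $j_a=s_at\rho(y)dy$ and $\zeta_a=\delta_{ac}R_{cc}\rho(x)dx$.*
- *Hall plates, only in case (iii): $\zeta_a$ is a constant multiple of $j_a$, with the same constant for all $a$.*
- *Defects $\Delta$, each contained in a piece, with $\sum_\Delta\max_a\|j_a\|_{L^2(\Delta)}\max_a\|\zeta_a\|_{L^2(\Delta)}\le\eta$.*

**Proof.** Let $L$ and $N$ be large integers. Constants $C$ depend on neither of them, and $C_L$ does not depend on $N$.

*Step 1: elements.* An element is a polygon with a potential vector $\varphi=(\varphi_1,\dots,\varphi_J)$ and some *passages*. A passage belongs to one state and has an entry and an exit, which are unit boundary segments. It carries a closed 1-form that vanishes near the rest of the boundary. Near its entry and exit this form is $\rho(y)dy$, in positively oriented coordinates with $x$ in the direction of travel. The *gain* of a passage is the value of $\varphi$ at the midpoint of its exit minus the value at the midpoint of its entry. We use three kinds of elements.

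*Drivers.* For each $i$, take $L$ strips, each a unit square followed by a port labeled $u_i$. Each strip has one passage, of state $i$, with form $\rho(y)dy$. Set $d\varphi_a=Q_{ia}\rho(x)dx$ on the square and $d\varphi_a=-P_{ia}\mu_e$ on the port. The gain is $-(R_{ia})_a$.

*Limiters, in cases (i) and (ii).* For each $c$, take $L$ unit squares, each with a large rectangle attached at its left side and another at its right side. On the square set $d\varphi_a=\delta_{ac}R_{cc}\rho(x)dx$, and let $\varphi$ be constant on each rectangle. The $l$-th limiter has one passage for each state $i$, with its own entry and exit on opposite rectangles. This passage crosses the square with form $s_i^{c,l}\rho(y)dy$, and a stream function extends it across the rectangles. Since $R_{cc}\ge|R_{ic}|$, we can choose the signs so that
$$s_c^{c,l}=1,\qquad\Big|R_{cc}\sum_{l=1}^Ls_i^{c,l}-LR_{ic}\Big|\le R_{cc}.$$

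*Plates, in case (iii).* For each pair $i<a$, take the square $[0,2L+1]^2$. Let $\psi(0)=0$ and $\psi'=\sum_{l=1}^L\rho(\cdot-2l+1)$. The $L$ summands of $d\psi(y)$ are horizontal passages of state $i$. Those of $-d\psi(x)$ are vertical passages of state $a$. Set
$$\varphi_a=R_{ia}\psi(x)/L,\qquad\varphi_i=R_{ai}\psi(y)/L,$$
and let the other components vanish. Since $R$ is skew, in every state $d\varphi$ equals $R_{ai}/L$ times the sum of that state's passage forms. A passage of state $i$ gains $R_{ia}$ in component $a$ and nothing else, and likewise with $i$ and $a$ exchanged.

In all cases, each state has at most $CL$ passages, and the sum of their gains has norm at most $C$. On each entry and exit, $\varphi$ is within $C/L$ of a constant in the $C^1$ norm.

*Step 2: loops.* Fix a state and list all its passages in cyclic order, indexed by $q$. We add a constant vector $o_q$ to the potential of the element containing passage $q$. Choose these offsets successively so that each exit value equals the next entry value, and then round them to $L^{-1}\mathbb Z^J$. Every mismatch is now at most $C/L$, except the closing one, which is at most $C$. The mismatches therefore sum to at most $C$.

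Different passages of one element may require different offsets, so we use many copies. For each $z\in L^{-1}\{1,\dots,N\}^J$, form a loop that takes passage $q$ in the copy of its element whose potential is shifted by $z+o_q$. Do this for every state, keeping one copy of each element for each shift that occurs. No passage of a copy is used twice.

Call a copy *complete* if all its passages are used. Drivers are always complete. There are at most $C_LN^{J-1}$ incomplete copies, because their shifts lie within a distance $C_L$ of the boundary of the box.

Put $t=1/(LN^J)$. On each copy, let $j_a$ be $t$ times the sum of its used passage forms of state $a$. There are $LN^J$ drivers of each state, so Eq. 5 holds.

*Step 3: wires.* Attach a unit square to each used entry and exit, as part of the same piece. Join consecutive squares of each loop by a wire, respecting orientations. Continue the flux of the loop as $t\rho(y)dy$. On the wire, let $\varphi$ be the constant value from the midpoint of the preceding exit, and interpolate smoothly across the two added squares.

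The defects are the added squares and the incomplete copies. The squares on one loop contribute at most $Ct$ to the defect sum, and an incomplete copy contributes at most $C_Lt$. The total is at most $C/L+C_L/N$. Choose $L$ and then $N$. All remaining regions are of the other four kinds. ∎

### B.3 Thickening the Circuit

Place the pieces isometrically and disjointly in a plane in $\mathbb R^3$, and embed the wires as disjoint smooth bands. Thicken the surface along its normal by a small interval $[-s,s]$. Translate the result into a slab $r<x_3<2r$, with $r$ large. Rotate it into $\mathbb R^{p+2}$ by
$$(x_1,x_2,x_3)\mapsto(x_1,x_2,x_3\sigma),\qquad\sigma\in S^{p-1},$$
and multiply by $[-s,s]^{k-1}$. When $p=1$, we replace $S^{p-1}$ by the single point $1$. We obtain a compact *block*
$$W\cong\Sigma\times S^{p-1}\times I\subset\mathbb R^n,\qquad I=[-s,s]^k.$$
Since $\Sigma$ retracts to a graph, $W$ has the homotopy type of a complex of dimension at most $p$. Over each piece, the three factors are orthogonal.

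Fix a smooth nonnegative top-degree form $\omega$ on $S^{p-1}$ with integral one. For $p\ge2$, let it vanish on an open set. For $p=1$, it is the constant $1$. Write $dz$ for the volume form of $I$, oriented so that $dx\wedge\omega\wedge dy\wedge dz\ge0$. Define $\bar b_a$, $\bar h_a$ and $t_e$ by
$$\bar b_a=\frac{j_a\wedge dz}{|I|},\qquad
\langle\bar h_a,b\rangle\,\mathrm{vol}=\zeta_a\wedge\omega\wedge b,\qquad
t_e(b)=\int_W\mu_e\wedge\omega\wedge b. \tag{6}$$
Extended by zero, $\bar b_a$ is closed on $\mathbb R^n$, and $t_e(\bar b_a)=t_{ea}$.

Over each port, choose a closed $p$-disc in $(1,2)\times S^{p-1}$, avoiding the support of $\omega$ if $p\ge2$. Parametrize it by $\{|x|\le2\}$, preserving orientation. Its product with the $m$-box $[0,1]\times I$ is the *socket* of the port. In socket coordinates $(x,y)\in\mathbb R^p\times\mathbb R^m$,
$$\bar h_a=0,\qquad\bar b_a=t_{ea}\varrho(y)\,dy,$$
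where $dy$ now denotes $dy_1\wedge\dots\wedge dy_m$ and $\varrho$ is a bounded density of integral one. Let $W_0$ be the closure of $W$ minus the sockets.

**Lemma 8.** *For every $\eta>0$ there are a block, a law $H_0$ on $W_0$ of the required type, and constants $c_0,C_0>0$ such that, for all $b\in L^2\Lambda^m(W_0)$ and all $a$,*
$$\int_{W_0}\langle H_0(x,b)-\bar h_a,\,b-\bar b_a\rangle\ge-\eta, \tag{7}$$
$$\int_{W_0}\langle H_0(x,b),b\rangle\ge c_0\sum_et_e(b)^2-C_0. \tag{8}$$
*The block can be moved into any ball without changing $\eta$, $c_0$, $C_0$, $v_e$ or $t_{ea}$.*

**Proof.** Let $\mathcal H$ be maximal monotone on $\Lambda^m$, with Yosida approximation $\mathcal H_\kappa$, and let $\bar h\in\mathcal H(\bar b)$. Then
$$\langle\mathcal H_\kappa(b)+\kappa b-\bar h,\,b-\bar b\rangle\ge-\tfrac\kappa4\big(|\bar h|^2+|\bar b|^2\big). \tag{9}$$
Indeed, $z=\mathcal H_\kappa(b)$ lies in $\mathcal H(b-\kappa z)$, so $\langle z-\bar h,b-\bar b\rangle\ge\kappa\langle z-\bar h,z\rangle\ge-\kappa|\bar h|^2/4$. Also $\langle b,b-\bar b\rangle\ge-|\bar b|^2/4$.

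We define $H_0$ region by region. Over a threshold or saturation square, orthogonality of the coordinates shows that Eq. 6 sends $t\rho(y)dy$ to $\nu_1\mathbf e$ and $\rho(x)dx$ to $\nu_2\mathbf e$. Here $\mathbf e$ is a unit $m$-form and $\nu_1,\nu_2\ge0$ are bounded functions.

*Threshold squares.* Choose $c\ge0$ and $c'$ with $c+c'=Q_{ii}$ and $|Q_{ia}-c'|\le c$ for all $a$. Lemma 6 allows this, with $c'=0$ in case (i). For $\mathcal H=\partial(c\nu_2|\cdot|)$ we have $\bar h_a-c'\nu_2\mathbf e\in\mathcal H(\bar b_a)$ in every state. Take
$$H_0(b)=\mathcal H_\kappa(b)+\kappa b+c'\nu_2\mathbf e
=(\kappa+\kappa^{-1})b-\kappa^{-1}(|b|-\kappa c\nu_2)_+\frac b{|b|}+c'\nu_2\mathbf e .$$

*Saturation squares.* Let $\mathcal H$ be the normal cone to the ball $|b|\le\nu_1$. Then $\bar h_a\in\mathcal H(\bar b_a)$ in every state. Take
$$H_0(b)=\mathcal H_\kappa(b)+\kappa b=\kappa b+\kappa^{-1}(|b|-\nu_1)_+\frac b{|b|}.$$

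*Hall plates.* Eq. 6 gives $\bar h_a=\mathbf K\bar b_a$, where $\mathbf K$ is a multiple of the quarter turn in the plane spanned by $dx\wedge dz$ and $dy\wedge dz$, and vanishes on its orthogonal complement. Take $H_0(b)=\kappa b+\mathbf Kb$.

*Free regions.* Take $H_0(b)=\kappa b$.

By Eq. 9 and the bound $\langle b,b-\bar b\rangle\ge-|\bar b|^2/4$, these four kinds contribute at least $-C\kappa$ to Eq. 7. Here $C$ depends on the block.

*Defects.* Take $H_0(b)=\kappa_\Delta b$ over $\Delta$. Completing the square bounds its contribution below by
$$-\tfrac12\big(\kappa_\Delta^{-1}\|\bar h_a\|^2+\kappa_\Delta\|\bar b_a\|^2\big),$$
with norms over the part of $W$ above $\Delta$. By optimizing $\kappa_\Delta$, we make this at least $-\max_a\|\bar h_a\|\max_a\|\bar b_a\|$, up to an arbitrarily small error. In this product the factors of $|I|$ cancel, and the radius of rotation varies by at most a factor of two. The product is therefore at most $C_p\max_a\|\zeta_a\|_{L^2(\Delta)}\max_a\|j_a\|_{L^2(\Delta)}$, with $C_p$ independent of the circuit.

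Apply Lemma 7 with tolerance $\eta/(2C_p)$, and then take $\kappa$ small. This proves Eq. 7. Eq. 8 follows from the coercivity of $H_0$ and the boundedness of each $t_e$ on $L^2(W_0)$.

Finally, under a translation and a dilation by $\lambda$, rescale fluxes by $\lambda^{-m}$ and fields by $\lambda^{-p}$. This preserves the type of the law and all quantities in Eqs. 7 and 8. ∎

## C Winding the Flux Tubes

### C.1 Disjoint Rings

A *ring* is a copy of $S^p\times B$ inside a ball in $\Omega$, where $B\subset\mathbb R^m$ is a closed box. It is given by an orientation-preserving smooth embedding of a neighborhood of $S^p\times B$. Its *field* is the form $dy$ on the ring and zero elsewhere.

**Lemma 9.** *Given finitely many $v_e\in X$ and $\delta>0$, there are finitely many pairwise disjoint rings, divided into groups indexed by $e$, such that the sum $g_e\in Z$ of the fields in group $e$ satisfies $\|Tg_e-v_e\|<\delta$.*

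**Proof.** By density of continuous forms and Vitali's covering theorem, there are finitely many disjoint closed balls in $\Omega$ such that each $v_e$ is within $\delta/2$ of a form that is constant on each ball and zero elsewhere.

Consider one ball, centered at the origin, and one nonzero component $c\,dy'$ of one of these constant forms. Here points are written as $(y',z)\in\mathbb R^k\times\mathbb R^{p+1}$, and $r=|(y',z)|$. Choose $r_1<r_2$ just below the radius of the ball, using disjoint intervals $[r_1,r_2]$ for different components and different $e$. Let $\chi(r)$ equal one below $r_1$, equal zero above $r_2$, and be affine between. Fill most of $\{|y'|<r_1\}$ with finitely many disjoint closed cubes $D$.

The sum of the forms $c\,\chi(r)\mathbf 1_D(y')dy'$ is as close as we wish in $L^2$ to the chosen component. The derivative of each summand is a constant multiple of $dr\wedge dy'$ on
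$$\{r_1\le r\le r_2,\ y'\in D\}\cong S^p\times[r_1,r_2]\times D,$$
and zero elsewhere. An affine change of $(r,y')$, and a reflection of $S^p$ if needed, make this a ring field. All these rings are disjoint. Since $Td$ is the orthogonal projection onto $X$, applying it does not increase the error. ∎

### C.2 Tying Two Strands

We need one fixed model of a connected sum. In $\mathbb R^p\times\mathbb R^m$, put $w=y_1+iy_2$. Choose a smooth $F:\mathbb R^p\to\mathbb C$ with $|F|\le1$ and $F=1$ for $|x|\ge\frac12$. For $p=1$, let $F$ wind once around the unit circle. For $p\ge2$, let $0$ be an attained regular value, which Sard's theorem permits. Then
$$\Gamma=\{(2w-1)^2=F(x),\ y_3=\dots=y_m=0\}$$
is a smooth co-oriented $p$-manifold.

For $|x|\ge\frac12$, it consists of the sheets $y=0$ and $y=(1,0,\dots,0)$. Both have the standard co-orientation, because the defining equation is holomorphic in $w$. For $p=1$, the manifold $\Gamma$ exchanges the two strands. For $p\ge2$, it is connected, since the two roots meet over a zero of $F$. In both cases, inserting $\Gamma$ between a connected $p$-manifold and a separate $p$-sphere produces a connected manifold.

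The projection of $\Gamma$ to $\mathbb R^m$ lies in the disc $|w-\frac12|\le\frac12$. Its distance from every other point of $\mathbb Z^m$ exceeds $\frac12$. Fix a tubular radius $r_0\le\frac1{10}$ for $\Gamma$, and a smooth density $\rho_m$ of integral one supported in $\{|y|<r_0\}$.

There is a smooth closed $m$-form supported in the tube around $\Gamma$ that agrees, for $|x|\ge1$, with $\rho_m\,dy$ and its translate on the two sheets. To construct it, take a Thom form of the normal bundle. On the flat ends it differs from the required form by the derivative of a form with compact support in the fibers [19]. Cut off that primitive and subtract its derivative.

We call this tube and form a *tie*. By (F1), the tied and untied forms differ by the derivative of a form supported near the modified region.

### C.3 Connecting the Rings to the Block

Let $W$ lie in a ball in $\Omega$ that is disjoint from the rings, with one group of rings for each port. Let $V$ be the union of the parts $\{1\le|x|\le2\}$ of the sockets.

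**Lemma 10.** *For all small $\ell>0$, there is a compact set $U_\ell\subset\Omega$ meeting $W_0\cup V$ in a null set, with the following properties. Put*
$$\theta=\ell^m,\qquad\mathcal N_\ell=W_0\cup V\cup U_\ell,\qquad\|b\|_\ell^2=\theta^{-1}\int_V|b|^2+\int_{U_\ell}|b|^2 .$$

*(a) There are $\beta_a\in Z$ supported in $\mathcal N_\ell$ such that $\beta_a=\theta\bar b_a$ on $W_0$ and $\|\beta_a\|_\ell\le C_1$, with $C_1$ independent of $\ell$.*

*(b) Every $b\in Z$ supported in $\mathcal N_\ell$ satisfies $\int_{W_0}\langle\bar h_a,b\rangle=\sum_e\langle v_e,f_a\rangle t_e(b)$.*

*(c) Let $\ell\to0$, and let $b_\ell\in Z$ be supported in $\mathcal N_\ell$. If $\|b_\ell/\theta\|_{L^2(W_0)}+\|b_\ell\|_\ell$ is bounded and $t_e(b_\ell/\theta)\to t_e^*$ for every $e$, then $Tb_\ell\to\sum_et_e^*Tg_e$.*

**Proof.** *Step 1: coordinates.* For each $e$, regard the socket disc as a coordinate patch of $S^p$. Translate the box of the socket and the boxes of group $e$ so that they are disjoint and centered on the $y_1$-axis, with the socket first.

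The union of $W$ and all rings has the homotopy type of a complex of dimension at most $n-2$. By Alexander duality, it does not disconnect $\Omega$. Since $n\ge3$, we can choose disjoint embedded arcs in its complement that continue the line $\{x=0\}\times(y_1\text{-axis})$ from each box to the next. The given charts preserve orientation and $GL_n^+$ is connected, so they extend along tubular neighborhoods of the arcs. Thus $(x,y)$ are coordinates near the socket, rings and arcs of each group.

*Step 2: strands and ties.* In each ring box, take the grid of spacing $\ell$ through its center, keeping the points at distance at least $\ell$ from its boundary. Each such point $c$ defines a *strand* $S^p\times\{|y-c|\le r_0\ell\}$. It carries the form $\rho_m((y-c)/\ell)dy$, whose flux is $\theta$. In the socket, take a single strand over $\{|x|\le1\}$, at the center of the box.

Connect the grid points of each box by a spanning tree of nearest-neighbor edges. Join consecutive boxes by one long edge between their nearest points on the axis. This gives one tree for each group. Insert a tie, scaled by $\ell$ and suitably rotated, along each edge. For a long edge, stretch the middle third of the tie in the $y_1$ direction. The stretched form is a pullback by a 1-Lipschitz diffeomorphism, so it remains bounded independently of $\ell$.

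The $\ell$-neighborhood of an edge meets those of only boundedly many other edges. We may therefore center the ties at a bounded number of positions $x$, spaced $3\ell$ apart, so that they are pairwise disjoint. Each tie also avoids all strands other than its own two. All ties lie in $\{|x|\le C\ell\}$.

Let $U_\ell$ be the union of the resulting tubes. Each group gives a tube with connected core, because the tree attaches one new sphere at a time. For small $\ell$, different groups are disjoint, and each meets $W$ only in its own socket.

*Step 3: proof of (a).* On the socket box, with center $c$, the form $\rho_m((y-c)/\ell)dy-\theta\varrho\,dy$ has integral zero and $L^2$ norm $O(\theta^{1/2})$. It is therefore $d\xi_\ell$ for an $(m-1)$-form $\xi_\ell$ with zero trace and norm $O(\theta^{1/2})$. Fix a cutoff $\vartheta(x)$ equal to one for $|x|\le1$ and zero near $|x|=2$.

Start with $\theta\bar b_a$ and add $t_{ea}\,d(\vartheta\xi_\ell)$ in socket $e$. Over $\{|x|\le1\}$, this concentrates the flux into the socket strand. Add $t_{ea}$ times the forms of the ring strands in group $e$, and make the ties. Call the result $\beta_a$. Every term and modification belongs to $Z$ by (F1). The result is uniformly bounded on $U_\ell$ and has norm $O(\theta^{1/2})$ on $V$.

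*Step 4: proof of (b).* Near each socket, $\varphi_a\omega$ is a constant if $p=1$ and is zero if $p\ge2$. Extend it by that value along the attached tube, and then smoothly to a compactly supported form in $\Omega$. Since $b$ is closed and supported in $\mathcal N_\ell$,
$$\int_{W_0}d\varphi_a\wedge\omega\wedge b=0 .$$
Eqs. 4 and 6 now give the claim.

*Step 5: proof of (c).* Apply (F2) along the port and then along the connected tube. It shows that $b_\ell$ has flux $t_e(b_\ell)$ through every strand of group $e$.

The sequence $b_\ell$ is bounded in $L^2$ and tends to zero on $W_0\cup V$. The part of $U_\ell$ outside the rings has measure tending to zero. Hence every weak limit is supported in the rings. To identify it on a ring of group $e$, it suffices to test against smooth $p$-forms $\Psi$ that vanish near $\{x=0\}$. For small $\ell$, such a form meets no tie.

Write $\Psi=\Psi_0+\sum_idy_i\wedge\Psi_i$, where $\Psi_0$ contains no $dy_i$. On the strand at $c$, closedness gives
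$$\int dy_i\wedge\Psi_i\wedge b_\ell=-\int(y_i-c_i)\,d\Psi_i\wedge b_\ell .$$
Summed over all strands, these terms are $O(\ell)$. Freezing $y=c$ in $\Psi_0$ costs another $O(\ell)$. Therefore
$$\int\Psi\wedge b_\ell=t_e(b_\ell/\theta)\,\ell^m\sum_c\int_{S^p\times\{c\}}\Psi_0+O(\ell)\ \longrightarrow\ t_e^*\int\Psi\wedge dy .$$
Thus $b_\ell\rightharpoonup\sum_et_e^*g_e$, and compactness of $T$ finishes the proof. ∎

## D Proofs of the Main Results

### D.1 Proof of Theorem 1

**Necessity.** Subtracting two instances of Eq. 1 gives
$$\langle S_Hf-S_Hf',f-f'\rangle=\int\langle H(x,b)-H(x,b'),b-b'\rangle\ge0 .$$
If $\mathbf K=0$ in Eq. 2, then $H=\nabla_b\mathcal E$ for a convex density $\mathcal E$. In that case $S_H$ is the gradient of the convex functional $f\mapsto\max_{b\in Z}\{\langle f,Tb\rangle-\int\mathcal E(x,b)\}$. If also $\mathbf c=0$, then $S_H$ is odd. Continuity, monotonicity, cyclic monotonicity and oddness all pass to operators approximable on every compact set.

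**Sufficiency.** Fix $\mathcal G$, $K$ and $\varepsilon$. We construct a law with error at most $13\varepsilon$.

*Step 1: samples.* Choose a finite-dimensional $E\subset X$ such that $\mathcal G_E=\Pi_E\mathcal G\Pi_E$ is within $\varepsilon$ of $\mathcal G$ on $K$. This is possible because $\mathcal G$ is continuous and $K$ is compact. The operator $\mathcal G_E$ belongs to the same class as $\mathcal G$.

Let $K'$ be the closed unit neighborhood of $\Pi_EK$ in $E$. Choose $r\in(0,1)$ such that $\mathcal G_E$ varies by at most $\varepsilon$ between points of $K'$ at distance at most $2r$. Let $f_1,\dots,f_J\in K'$ be an $r/2$-net, and put $u_a=\mathcal G_Ef_a$ and $\eta=r\varepsilon$.

For $f\in K$ and $w\in E$, we claim that
$$\langle w-u_a,f-f_a\rangle\ge-3\eta\ \text{ for all }a\quad\Longrightarrow\quad\|w-\mathcal G_Ef\|\le10\varepsilon . \tag{10}$$
To see this, put $g=\Pi_Ef$ and let $\xi$ be the unit vector along $w-\mathcal G_Eg$, which we may assume nonzero. Choose $f_a$ within $r/2$ of $g+r\xi$. Then
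$$3\eta\ge\langle w-u_a,f_a-g\rangle\ge\tfrac r2\|w-\mathcal G_Eg\|-2r\varepsilon,$$
which proves the claim.

*Step 2: the law.* We make four choices, in this order.

1. Take a block and a law $H_0$ from Lemma 8. All its labels $v_e$ lie in $E$.
2. Let $M=\max_K\|f\|$, and let $\mathcal T$ be the bounded set of vectors $t=(t_e)$ with
$$c_0\sum_et_e^2-C_0\le M\sum_e|t_e|(\|v_e\|+1).$$
Choose $\delta\le1$ such that $\delta\sum_e|t_e|\le\varepsilon$ and $M\delta\sum_e|t_e-t_{ea}|\le\eta$ for all $t\in\mathcal T$ and all $a$.
3. Take rings from Lemma 9 with this $\delta$. Move the block into a ball in $\Omega$ disjoint from them. This does not change $\mathcal T$.
4. With $C_1$ from Lemma 10, choose $\lambda>0$ such that $\lambda C_1^2/4\le\eta$.

For small $\ell$ and $\Lambda\ge1$, define
$$H^{\ell,\Lambda}(x,b)=\begin{cases}\theta^{-1}H_0(x,b/\theta),&x\in W_0,\\ \lambda\theta^{-1}b,&x\in V,\\ \lambda b,&x\in U_\ell,\\ \Lambda b,&x\notin\mathcal N_\ell .\end{cases}$$
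This law has the form of Eq. 2 and is of the required type.

*Step 3: estimates.* Let $b$ solve Eq. 1 for this law and some $f\in K$. Testing with $b$ gives
$$\int_{W_0}\langle H_0(x,b/\theta),b/\theta\rangle+\lambda\|b\|_\ell^2+\Lambda\int_{\Omega\setminus\mathcal N_\ell}|b|^2=\langle f,Tb\rangle .$$
Coercivity of $H_0$ and Eq. 8 imply
$$\|b/\theta\|^2_{L^2(W_0)}+\|b\|_\ell^2+\Lambda\|b\|^2_{L^2(\Omega\setminus\mathcal N_\ell)}\le C,\qquad
c_0\sum_et_e(b/\theta)^2-C_0\le\langle f,Tb\rangle, \tag{11}$$
where $C$ is independent of $\ell$, $\Lambda$ and $f$.

Next, test with $b-\beta_a$. The exterior contributes a nonnegative term. The region $V\cup U_\ell$ contributes at least $-\lambda\|\beta_a\|_\ell^2/4\ge-\eta$. Using Eq. 7 on $W_0$, we obtain
$$\langle f,Tb-T\beta_a\rangle\ge\int_{W_0}\langle\bar h_a,(b-\beta_a)/\theta\rangle-2\eta . \tag{12}$$

*Step 4: limits.* Suppose that for every small $\ell$ and every $\Lambda\ge1$ there is an input in $K$ with error greater than $13\varepsilon$.

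For fixed $\ell$, let $\Lambda\to\infty$ along a subsequence on which these inputs converge and their fluxes converge weakly. By Eq. 11, the limit flux is supported in $\mathcal N_\ell$. The bounds on $W_0\cup V\cup U_\ell$, the second inequality in Eq. 11, and Eq. 12 all persist. Since $T$ is compact, the limiting error is at least $13\varepsilon$. By Lemma 10(b) and Eq. 5, the integral in Eq. 12 now equals
$$\Big\langle\sum_et_e(b/\theta)v_e-u_a,\ f_a\Big\rangle .$$

Now let $\ell\to0$ along a subsequence on which the inputs converge to some $f\in K$ and $t_e(b/\theta)\to t_e^*$. By Lemma 10(c), the potentials converge to $u=\sum_et_e^*Tg_e$, and $T\beta_a\to\sum_et_{ea}Tg_e$. We still have $\|u-\mathcal Gf\|\ge13\varepsilon$.

Eq. 11 shows that $t^*\in\mathcal T$. Put $w=\sum_et_e^*v_e\in E$. The choice of $\delta$ gives $\|u-w\|\le\varepsilon$, and it turns Eq. 12 into
$$\langle w-u_a,f-f_a\rangle\ge-3\eta\qquad\text{for all }a .$$
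By Eq. 10, $\|u-\mathcal Gf\|\le\varepsilon+10\varepsilon+\varepsilon=12\varepsilon$. This is a contradiction. ∎

### D.2 Proof of Theorem 2

Take a law $H$ from Theorem 1 with error below $\varepsilon/2$. Let $H_h$ have the cell averages of its coefficients. It has the same type, with monotonicity and Lipschitz constants independent of $h$. The averaged coefficients are bounded and converge in measure. Hence $H_h(\cdot,b)\to H(\cdot,b)$ in $L^2$ for every fixed $b\in L^2$.

Let $b$ solve Eq. 1, and let $b_h$ solve its restriction to $Z_h$ with the law $H_h$. For $\tilde b\in Z_h$, test both equations with $b_h-\tilde b$. This gives
$$c\|b_h-\tilde b\|\le\|H(\cdot,b)-H_h(\cdot,\tilde b)\|\le\|H(\cdot,b)-H_h(\cdot,b)\|+C\|b-\tilde b\| .$$
Therefore $b_h\to b$. The convergence is uniform on $K$, since the maps $f\mapsto b_h$ are uniformly Lipschitz.

Fix a sufficiently fine mesh. Since $f\in X$, the residual in Eq. 3 is orthogonal to the closed cochains. On their orthogonal complement it is strongly monotone and Lipschitz in $u$. For small $s$, the layer is thus a contraction there, and its fixed point has flux $b_h$. A finite depth gives the required accuracy uniformly on $K$. ∎

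### D.3 Proof of Theorem 3

Let $k=0$. Choose nonnegative unit vectors $f,g\in L^2$ with disjoint supports. Subtract the equations for $f$ and $0$, and test with the negative part of $S_Hf-S_H0$. Strong monotonicity shows that this negative part vanishes. Hence $\langle S_Hf-S_H0,g\rangle\ge0$. The projection $\mathcal G$ onto the span of $f-g$ has $\langle\mathcal Gf,g\rangle=-\frac12$.

Let $k=n-1$, and identify $Z$ with the functions of mean zero. Choose nonnegative $\phi,\psi\in C_c^\infty(\Omega)$ with disjoint supports, scaled so that $f=\delta(\phi\,\mathrm{vol})$ and $g=\delta(\psi\,\mathrm{vol})$ are unit vectors. The fluxes $b,b_0$ for the sources $f,0$ satisfy
$$H(x,b)-H(x,b_0)=\phi+c$$
for some constant $c$. Since $H(x,\cdot)$ is strictly increasing and $\int(b-b_0)=0$, we have $c\le0$. Thus $b\le b_0$ where $\phi=0$, and $\langle S_Hf-S_H0,g\rangle=\int\psi(b-b_0)\le0$. The projection $\mathcal G$ onto the span of $f+g$ has $\langle\mathcal Gf,g\rangle=\frac12$.

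In both cases the errors at $0$ and $f$ sum to at least $\frac12$. ∎

### D.4 Proofs of the Corollaries

**Proof of Corollary 4.** Each $S_H$ is continuous and monotone on $X$, so $A_H$ is maximal monotone. Let $(u_i,f_i)$ be a dense sequence in the graph of $A$. The map $\mathcal G_j=(A+I/j)^{-1}$ is Lipschitz and monotone, and $\mathcal G_j(f_i+u_i/j)=u_i$. It belongs to class (ii) if $A=\partial F$, and to class (i) if $F$ is also even.

By Theorem 1, choose $H_j$ with error below $1/j$ at the points $f_i+u_i/j$, $i\le j$. Then each $(u_i,f_i)$ is a limit of points in the graphs of $A_{H_j}$. Resolvents are nonexpansive, and the points $u_i+f_i$ are dense in $X$ by Minty's theorem. Hence the resolvents converge everywhere.

By the Trotter–Kato theorem for maximal monotone operators [20], resolvent convergence gives locally uniform convergence of the flows from any initial value in the closures of all the domains. It remains to check that $D(A_H)$ is dense. For $u\in T(Z)$ and $u_s=(I+sA_H)^{-1}u$, strong monotonicity gives
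$$\|u_s-u\|^2=-s\int\langle H(x,du_s),du_s-du\rangle\le\frac s{4c}\|H(\cdot,du)\|^2 .$$
Letting $s\to0$ and using the density of $T(Z)$ completes the proof. ∎

**Proof of Corollary 5.** By a partition of unity on $K$ and finite-dimensional projection, $\mathcal F$ is within $\varepsilon/2$ on $K$ of a map $G\circ\Pi_{E_1}$. Here $E_i\subset X_i$ are finite-dimensional, and $G:E_1\to E_2$ is smooth and compactly supported. Let $\Theta:E_2\to E_2$ be smooth, compactly supported, and equal to the identity near zero. The functional
$$\Phi(f)=\langle G(\Pi_{E_1}f),\Theta(\Pi_{E_2}f)\rangle+C\|f\|^2$$
is convex for large $C$, because its first term has a bounded Hessian. For $f\in X_1$, we have $\Pi_{X_2}\nabla\Phi(f)=G(\Pi_{E_1}f)$. Apply case (ii) of Theorem 1 to $\nabla\Phi$. ∎
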